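# Dominant tests for many moment equalities exist if and only if $d\log d=O(n)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kock and Preinerstorfer (2024) constructed a test of $d$ moment equalities that is consistent whenever a $p$-norm based test is, for any $p\in[2,\infty]$. For $n$ i.i.d. observations with four moments and an unstructured covariance matrix, their result requires $d=o(n^{2/5})$, up to a logarithm. Under the same distributional assumptions we construct a test with this property for $d\log d=O(n)$. It has asymptotic level $\alpha$ in this whole range, and can be given asymptotic size exactly $\alpha$ if $d\log d=o(n)$. We also prove that the condition is necessary. If $d\log d/n$ is unbounded, no test of asymptotic level below one has the property, even for Gaussian data whose covariance matrix converges to the identity.

## 1 Introduction

Regressions with many instruments and trials with many outcomes lead to the same question: does a candidate parameter $\beta_n^*$ satisfy $\mathbb E h_n(X,\beta_n^*)=0$, where $h_n$ has a large number $d$ of coordinates? A standard test whitens the vector of sample moments and rejects when its $p$-norm is large. The choice $p=2$ suits dense violations and $p=\infty$ suits sparse ones. The power enhancement principle of Fan et al. (2015) combines the two.

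Kock and Preinerstorfer (2023) showed in the Gaussian sequence model that intermediate exponents detect alternatives missed by both endpoints, and that one test can match all exponents. Kock and Preinerstorfer (2024), henceforth KP, carried this over to moment equalities with an estimated covariance matrix. Their main result, Theorem 4.1, provides a test of asymptotic size $\alpha$ that dominates every $p$-norm based test in terms of consistency.

KP need a Gaussian approximation over all convex sets, and a covariance estimator whose spectral norm error is $o_{\mathbb P}(d^{-3/4})$. For i.i.d. data with four moments they verify both when $d(\log n)^{2/5}=o(n^{2/5})$, using Fang and Koike (2024). Approximations over convex sets have since been sharpened, cf. Cai et al. (2026) and Zhilova (2026). This does not change the exponent $2/5$, because the error $\sqrt{d/n}$ of an unstructured covariance estimator already forces it.

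In the present paper we determine *the exact range of dimensions in which a dominant test exists*.

### 1.1 Summary of results

We work under the distributional assumptions of KP's Corollary 3.3.

1. Theorem 3.1 gives a dominant test whenever $d\log d=O(n)$, so $d$ may be of order $n/\log n$. The test does not use the constants in the assumptions. It is also consistent against some alternatives that no fixed exponent detects.
2. Theorem 4.1 shows that no dominant test exists when $d\log d/n$ is unbounded.

The threshold has a simple explanation. Not knowing the covariance matrix costs a fraction of order $d/n$ of the signal. Consistency of the supremum-norm based test can be lost through a relative change in the signal that is only slightly larger than $1/\log d$.

Our construction uses several existing ideas. We estimate the whitening matrix by expanding around a pilot estimator and estimating each term without bias from independent subsamples, as in Koltchinskii and Li (2023); see also Kong and Valiant (2018) and Chang and Kuchibhotla (2026). Testing along a direction learned from another subsample is as in Huang (2015) and Kim and Ramdas (2024). Maxima of transformed means were studied by Cai et al. (2014), and maxima of truncated or trimmed means by Liu and Lopes (2024) and Resende (2024). We cross-fit as in Chernozhukov et al. (2018). The last step of the lower bound is a sparse mixture calculation of the kind in Ingster (1997) and Donoho and Jin (2004).

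The main new steps are Lemmas D.2 and D.3, which control the cross-fitted statistics on events of probability of order $1/d$, and the prior on covariance matrices in Appendix F.

## 2 The problem

Write $Y_i=h_n(X_{i,n},\beta_n^*)\in\mathbb R^d$ for $i=1,\dots,n$, where $d=d(n)\to\infty$. Let $\mu$ and $\Sigma$ be the mean and covariance matrix of $Y_1$, and put $\theta=\sqrt n\,\Sigma^{-1/2}\mu$. All of these may depend on $n$. We test $\mu=0$ against $\mu\neq0$. The Euclidean and spectral norms are denoted by $\|\cdot\|$.

**Assumption 2.1.** For each $n$ the vectors $Y_1,\dots,Y_n$ are i.i.d. There are constants $K,L\ge1$ such that, for all $n$, the eigenvalues of $\Sigma$ lie in $[1/K,K]$ and
$$\mathbb E[u'(Y_1-\mu)]^4\le L^4(u'\Sigma u)^2\qquad\text{for all }u\in\mathbb R^d .$$

Let $\Phi$ be the standard normal cdf, $\overline\Phi=1-\Phi$, and $\mathfrak c=\sqrt{2\log d}-\frac{\log\log d}{2\sqrt{2\log d}}$. Define
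$$D_p(\theta)=\frac1{\sqrt d}\sum_{j=1}^d\big(\theta_j^2\vee|\theta_j|^p\big)\quad(2\le p<\infty),\qquad D_\infty(\theta)=\sum_{j=1}^d\frac{\overline\Phi(\mathfrak c-|\theta_j|)}{\Phi(\mathfrak c-|\theta_j|)} .$$

A $p$-norm based test with asymptotic size in $(0,1)$ is consistent if and only if $D_p(\theta)\to\infty$. This holds for the feasible tests under KP's growth condition, by their Theorems 3.1, 3.2 and 3.4. It holds without any growth condition for Gaussian data with known $\Sigma$, by Theorems 3.1 and 3.5 of Kock and Preinerstorfer (2023). We take these consistency sets as the benchmark.

**Definition 2.1.** A sequence of tests $\varphi_n$ is *dominant at level* $\alpha$ if, for every sequence of distributions satisfying Assumption 2.1,

1. $\limsup_n\mathbb E\varphi_n\le\alpha$ if $\mu=0$ for all $n$, and
2. $\mathbb E\varphi_n\to1$ if $D_p(\theta)\to\infty$ for some $p\in[2,\infty]$.

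In these terms, KP's Theorem 4.1 and Corollary 3.3 give a dominant test when $d(\log n)^{2/5}=o(n^{2/5})$.

## 3 A dominant test for $d\log d=O(n)$

Plugging in the sample covariance matrix does not work in this range. For centred Gaussian data the squared $2$-norm statistic is then distributed as $(n-1)\chi^2_d/\chi^2_{n-d}$, and it exceeds $d$ by about $d^2/n$. With the critical values of the Gaussian sequence model, the null rejection probability tends to one once $d/n^{2/3}\to\infty$.

The definitions below apply for all sufficiently large $n$.

### 3.1 Estimating $\Sigma^{-1/2}$

Let $I\subseteq\{1,\dots,n\}$ with $|I|\ge n/7$. Pair the observations in $I$ and form the i.i.d. differences $W=(Y_i-Y_{i'})/\sqrt2$. Put
$$N=\Big\lceil\frac{2\log n}{\log(n/d)}\Big\rceil,\qquad n_0=\Big\lfloor\frac n{50}\Big\rfloor,\qquad n_l=\Big\lfloor\frac n{50}\Big(2^{-l}+\frac1N\Big)\Big\rfloor\quad(1\le l\le N),$$
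and take disjoint groups of differences of sizes $n_0,\dots,n_N$.

Let $S_0$ be the average of $WW'\mathbf 1\{\|W\|^2\le\sqrt{nd}\}$ over group $0$. For $l\geq1$, let $S_l$ be the average of $WW'$ over group $l$. With $R_x=(S_0+x^2\mathbf I)^{-1}$, define
$$A(I)=\frac2\pi\int_0^\infty\sum_{k=0}^NR_x(S_0-S_1)R_x\cdots(S_0-S_k)R_x\,dx .\tag{3.1}$$
The term $k=0$ is $R_x$, and $A(I)=\mathbf I$ if $S_0$ is singular. By Lemma B.1, each bilinear form of $A(I)$ estimates that of $\Sigma^{-1/2}$ at rate $n^{-1/2}$.

### 3.2 The test

Fix $\alpha_0\in(0,1)$ and $\gamma>0$. Let $J_1,\dots,J_6$ be disjoint blocks of $\ell=\lfloor n/6\rfloor$ observations, and write $H(J)=|J|^{-1/2}\sum_{i\in J}Y_i$. The test has two components.

*The projection component* covers all finite exponents. Compute the scores
$$U_j=\frac{|e_j'A(J_1)H(J_2)|}{\|A(J_1)'e_j\|},\qquad j=1,\dots,d,$$
where $e_j$ is the $j$th unit vector and $0/0=0$. Let $r_j$ be the rank of $U_j$ in decreasing order, with ties broken by index. Put
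$$\omega_j=(d/r_j)^{1/4},\qquad\Omega=\operatorname{diag}(\omega_1,\dots,\omega_d),\qquad w=A(J_5)'\,\Omega\,A(J_3)H(J_4),$$
replacing $w$ by $e_1$ if it is zero. Let $t_n$ be the usual $t$-statistic of $(w'Y_i)_{i\in J_6}$, set to zero if the sample variance vanishes.

*The maximum component* covers $p=\infty$. Let $I_1=J_1\cup J_2\cup J_3$ and $I_2=J_4\cup J_5\cup J_6$, each of size $m=3\ell$. For $a\in\mathbb R^d$, let $\chi_a(y)$ be $a'y$ clipped to $[-n^{1/3}\|a\|,n^{1/3}\|a\|]$, and put
$$T(I,a)=\frac1{\sqrt{|I|}}\sum_{i\in I}\chi_a(Y_i),\qquad V(I,a)=\frac1{|I|}\sum_{i\in I}\chi_a(Y_i)^2 .$$
For $k=1,2$ define
$$a_{jk}=A(I_{3-k})'e_j,\qquad T_{jk}=T(I_k,a_{jk}),\qquad V_{jk}=V(I_k,a_{jk}),$$
and let $\hat s_j=[1+16\max_k(V_{jk}-1)_+]^{1/2}$. With $\kappa$ given by $2d\,\overline\Phi(\kappa)=\gamma$, define the events
$$\mathcal R_j^\pm=\Big\{\pm\frac{T_{j1}+T_{j2}}{\sqrt2}\ge\kappa\hat s_j,\quad\min_{k}(\pm T_{jk})\ge\frac{\kappa\hat s_j}2\Big\}.$$
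The factor $\hat s_j$ pays for the noise in the whitening matrix. The second inequality prevents a single badly estimated row from causing a rejection.

The test $\psi_n$ rejects if $t_n>\Phi^{-1}(1-\alpha_0)$ or if one of the events $\mathcal R_j^\pm$ occurs. To describe its power, let
$$D_*(\theta)=\frac1{\sqrt d}\sum_{j=1}^d\theta_j^2e^{|\theta_j|}.$$

**Theorem 3.1.** *Suppose that Assumption 2.1 holds and $d\log d=O(n)$.*

1. *Size control: If $\mu=0$ for all $n$, then*
$$\alpha_0\le\liminf_n\mathbb E\psi_n\le\limsup_n\mathbb E\psi_n\le\alpha_0+3\gamma .$$
*If in addition $d\log d=o(n)$, then $\mathbb E\psi_n\to1-(1-\alpha_0)e^{-\gamma}$.*
2. *Dominance: If $D_*(\theta)+D_\infty(\theta)\to\infty$, then $\mathbb E\psi_n\to1$. In particular, $\mathbb E\psi_n\to1$ whenever $D_p(\theta)\to\infty$ for some $p\in[2,\infty]$.*

The choice $\alpha_0+3\gamma=\alpha$ makes $\psi_n$ dominant at level $\alpha$. If $d\log d=o(n)$, the choice $(1-\alpha_0)e^{-\gamma}=1-\alpha$ gives asymptotic size exactly $\alpha$. Thus both conclusions of KP's theorem are attainable for $d=o(n/\log n)$. Because the sequence of distributions is arbitrary, Part 1 holds uniformly over null distributions with given $K$ and $L$.

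Part 2 covers strictly more than the union of the $p$-norm consistency sets. Let $\theta$ have $\lfloor\sqrt d/\log d\rfloor$ entries equal to $\log\log d$ and all others zero. Then $D_p(\theta)\to0$ for every finite $p$ and $D_\infty(\theta)$ is bounded, but $D_*(\theta)\to\infty$.

In the linear instrumental variable model, $Y_i=(y_i-x_i'\beta_n^*)z_i$ and $d$ is the number of instruments. Theorem 3.1 then allows of order $n/\log n$ instruments, with no condition on their strength.

**Remark 3.1.** KP's high-level conditions allow dependent observations, and their Theorem 4.2 bounds the power loss against alternatives that are not consistently detectable. We extend neither feature. When $d\log d$ is of exact order $n$, we obtain only the stated bounds on the null rejection probability.

## 4 No dominant test exists beyond $d\log d=O(n)$

The next result applies to all tests, including randomized ones.

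**Theorem 4.1.** *Let $\alpha\in(0,1)$ and suppose that $\limsup_n d\log d/n=\infty$. Let $\varphi_n$ satisfy $\limsup_n\mathbb E\varphi_n\le\alpha$ whenever the $Y_i$ are i.i.d. $\mathsf N_d(0,\Sigma)$ with $\Sigma$ nonsingular and $\|\Sigma-\mathbf I\|\to0$. Then there is a sequence of nonsingular distributions $\mathsf N_d(\mu,\Sigma)$ along which*
$$\|\Sigma-\mathbf I\|\to0,\qquad D_\infty(\theta)\to\infty,\qquad\liminf_n\mathbb E\varphi_n\le\alpha .$$

With $\Sigma$ known, the supremum-norm based test is consistent against these alternatives. The failure is therefore caused by not knowing $\Sigma$, and stronger moment assumptions cannot remove it. These Gaussian sequences satisfy Assumption 2.1, so the two theorems yield the following.

**Corollary 4.2.** *Let $\alpha\in(0,1)$. A test that is dominant at level $\alpha$ exists if and only if $d\log d=O(n)$.*

Necessity comes from $p=\infty$. We do not determine the threshold when only finite exponents are to be dominated.

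## Appendix A: Notation and cited results

In Appendices A–E, Assumption 2.1 and $d\log d=O(n)$ are in force, so $d/n\to0$. Several lemmas also assume
$$\|\theta\|^2=O(\sqrt d).\tag{A.1}$$
Positive constants $C,c$ may change between lines. They depend only on $K$, $L$, $\gamma$, the sequence $d$, and the constant in (A.1) when it is imposed. Inequalities are claimed for large $n$, uniformly in the coordinate $j$. All statements also apply along subsequences.

We put $\rho=n^{-1/12}$ and call a quantity *negligible* if it is $O(n^{-r})$ for every $r$.

The normal hazard rate satisfies
$$x\le\Phi'(x)/\overline\Phi(x)\le1+x_+ .\tag{A.2}$$
Since $d\,\overline\Phi(\mathfrak c)$ has a positive finite limit, $\kappa^2\sim2\log d$ and $\kappa-\mathfrak c=O(1/\kappa)$. Moreover, $2d\,\overline\Phi(\kappa+y/\kappa)\to\gamma e^{-y}$ for fixed $y$. Shifting an argument $x\le3\kappa$ by $O(\kappa\rho)$ changes $\overline\Phi(x)$ by a factor $1+o(1)$. We also use
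$$\overline\Phi(y)\le\frac C{1+\lambda}e^{\lambda^2/2-\lambda y}\qquad(y\in\mathbb R,\ \lambda\ge0).\tag{A.3}$$
For $y\ge\lambda/2$ this follows from $\overline\Phi(y)\le C(1+y)^{-1}e^{-y^2/2}$. For $y<\lambda/2$ it follows from $\overline\Phi(y)e^{\lambda y-\lambda^2/2}\le e^{-(\lambda-y_+)^2/2}\le e^{-\lambda^2/8}$.

Besides textbook inequalities, we use three published results.

**(T)** (Tikhomirov 2018, Theorem 1 with $p=4$.) Let $X_1,\dots,X_k$ be i.i.d. centred vectors in $\mathbb R^d$, $k\ge2d$, with nonsingular covariance matrix $\Gamma$ and $\mathbb E(u'X_1)^4\le b(u'\Gamma u)^2$ for all $u$. With probability at least $1-1/d$,
$$\Big\|\frac1k\sum_iX_iX_i'-\Gamma\Big\|\le C_b\|\Gamma\|\Big(\frac1k\max_iX_i'\Gamma^{-1}X_i+\sqrt{\frac dk}\log^4\frac kd\Big).$$

**(Z)** (Zaitsev 1987, Theorem 1.1, with Strassen's theorem.) Let $S$ be a sum of independent centred vectors in $\mathbb R^2$, each of norm at most $\tau$. For every $\delta>0$, $S$ can be coupled with a centred Gaussian vector $S^\circ$ of the same covariance so that $\mathbb P(\|S-S^\circ\|>\delta)\le Ce^{-c\delta/\tau}$, with absolute constants.

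**(R)** (Chernozhukov et al. 2017, Proposition 2.1, with the Gaussian comparison bound from the proof of their Theorem 4.1, cf. their Remark 4.1.) Let $S=k^{-1/2}\sum_{i=1}^kX_i$, $k\ge4$, for i.i.d. vectors in $\mathbb R^r$, $r\ge3$, with entries bounded by $b\ge1$. Suppose that their covariance matrix differs from $\mathbf I$ by at most $\delta\le1/2$ in each entry. Then the probabilities of any hyperrectangle under the law of $S$ and under $\mathsf N_r(\mathbb ES,\mathbf I)$ differ by at most
$$C\big[(b^2\log^7(rk)/k)^{1/6}+(\delta\log^2r)^{1/3}\big].$$

## Appendix B: Accuracy of the whitening matrix

Write $E(I)=A(I)\Sigma^{1/2}-\mathbf I$.

**Lemma B.1.** *Let $|I|\ge n/7$. There is an event $\mathcal G(I)$, determined by the observations in $I$ and of probability at least $1-1/d$, such that for all $u,v\in\mathbb R^d$*
$$\mathbb E\big[(u'E(I)v)^2\mathbf 1_{\mathcal G(I)}\big]\le C\|u\|^2\|v\|^2/n .$$
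*Consequently, $\|E(I)v\|^2\mathbf 1_{\mathcal G(I)}$ and $\|E(I)'v\|^2\mathbf 1_{\mathcal G(I)}$ have expectation at most $C\|v\|^2d/n$.*

*Proof.* *The pilot.* The vector $W$ is symmetric, has covariance matrix $\Sigma$, and satisfies
$$\mathbb E(u'W)^2(v'W)^2\le C\|u\|^2\|v\|^2.\tag{B.1}$$
Hence $W\mathbf 1\{\|W\|^2\le\sqrt{nd}\}$ is centred. Its covariance matrix differs from $\Sigma$ in norm by at most
$$\sup_{\|u\|=1}\mathbb E\big[(u'W)^2\|W\|^2\big]/\sqrt{nd}\le C\sqrt{d/n}.$$
By (T), $\|S_0-\Sigma\|\le C\sqrt{d/n}\log^4(n/d)$ with probability at least $1-1/d$. We take $\mathcal G(I)=\{\|S_0-\Sigma\|\le\delta\}$ with $\delta=(d/n)^{1/3}$.

Condition on a value of $S_0$ in this event, and let $u,v$ be unit vectors. Then $\|R_x\|\le b_x:=((2K)^{-1}+x^2)^{-1}\le2K$. Denote the $k$th summand in (3.1) by $\Pi_{k,x}$.

*Bias.* By independence, $\mathbb E\Pi_{k,x}=R_x[(S_0-\Sigma)R_x]^k$. These are the terms of the Neumann series of $(\Sigma+x^2\mathbf I)^{-1}$. The terms with $k>N$ have total norm at most
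$$b_x\sum_{k>N}(2K\delta)^k\le b_x(d/n)^{N/4}\le b_xn^{-1/2}.$$
Since
$$\Sigma^{-1/2}=\frac2\pi\int_0^\infty(\Sigma+x^2\mathbf I)^{-1}dx,\tag{B.2}$$
the conditional bias of $A(I)$ has norm at most $Cn^{-1/2}$.

*Variance.* From $\log n=\log d+\log(n/d)$ we get
$$\frac{dN}n\le\frac{3d}n+\frac{2d\log d}{n\log(n/d)}\to0 .$$
In particular, $n_l\ge cn\max(2^{-l},1/N)$. By (B.1), $\operatorname{Var}(y'S_lz)\le C\|y\|^2\|z\|^2/n_l$ for fixed $y,z$ and $l\geq1$. Summing over $y=e_1,\dots,e_d$ gives
$$\mathbb E\|R_x(S_0-S_l)z\|^2\le\varepsilon\|z\|^2,\qquad\varepsilon:=C(\delta^2+dN/n)\to0 .$$

For $1\le l\le k$, write $u'\Pi_{k,x}v=y_l'(S_0-S_l)z_l$. Here $y_l$ depends only on $S_1,\dots,S_{l-1}$, and $z_l$ only on $S_{l+1},\dots,S_k$. Iterating the last display yields $\mathbb E\|y_l\|^2\le b_x^2\varepsilon^{l-1}$ and $\mathbb E\|z_l\|^2\le b_x^2\varepsilon^{k-l}$. The Efron–Stein inequality now gives
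$$\operatorname{Var}(u'\Pi_{k,x}v)\le Cb_x^4\varepsilon^{k-1}\sum_{l=1}^k\frac1{n_l}\le\frac{Cb_x^4(2\varepsilon)^{k-1}}n .$$
By Minkowski's inequality over $k$ and $x$, the conditional standard deviation of $u'A(I)v$ is at most $Cn^{-1/2}$.

Combining bias and variance, and replacing $v$ by $\Sigma^{1/2}v$, proves the first claim. The second follows by summing over coordinates. ∎

## Appendix C: The projection component

Let $\mathcal F$ be generated by the observations in $J_1,\dots,J_5$. Given $\mathcal F$, the variables $w'Y_i$, $i\in J_6$, are i.i.d. with kurtosis at most $L^4$. The Berry–Esseen and Chebyshev inequalities give
$$t_n=\Big(\frac{\sqrt\ell\,w'\mu}{\|\Sigma^{1/2}w\|}+\xi_n\Big)(1+o_{\mathbb P}(1)),\qquad\xi_n:=\frac{w'(H(J_6)-\sqrt\ell\mu)}{\|\Sigma^{1/2}w\|}\rightsquigarrow\mathsf N(0,1).\tag{C.1}$$

**Lemma C.1.** *We have $t_n\to\infty$ in probability in each of the following cases:*

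1. *$\|\theta\|^2/\sqrt d\to\infty$;*
2. *(A.1) holds, $\|\theta\|_\infty\le2\kappa$, and $D_*(\theta)\to\infty$.*

*Proof.* Put $\vartheta=\sqrt{\ell/n}\,\theta$ and $\Delta=\vartheta'\Omega\vartheta$. The weights satisfy $1\le\omega_j\le d^{1/4}$ and $\sum_j\omega_j^2\le2d$. Thus $\|\vartheta\|^2\le\Delta$ and $\|\Omega\vartheta\|^2\le d^{1/4}\Delta$.

*Step 1: It suffices that $\Delta/\sqrt d\to\infty$ in probability.* Let $\zeta=A(J_3)H(J_4)-\vartheta$. Then $\zeta=E(J_3)\vartheta+(\mathbf I+E(J_3))\xi$, where $\xi=\Sigma^{-1/2}H(J_4)-\vartheta$ is centred with identity covariance. Lemma B.1 gives
$$\mathbb E\big[(u'\zeta)^2\mathbf 1_{\mathcal G(J_3)}\big]\le C\|u\|^2(1+\|\vartheta\|^2/n).\tag{C.2}$$
Put $z=\Omega(\vartheta+\zeta)$. Since $\zeta$ is independent of $\Omega$, we may apply (C.2) conditionally. This gives
$$(z'\vartheta-\Delta)^2=O_{\mathbb P}\big(d^{1/4}\Delta(1+\Delta/n)\big)=o_{\mathbb P}(\Delta^2),$$
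$$\|z\|^2=O_{\mathbb P}(d^{1/4}\Delta+d)=o_{\mathbb P}(\Delta^2).$$
As $E(J_5)$ is independent of $(z,\Omega)$, Lemma B.1 also gives
$$(z'E(J_5)\vartheta)^2=O_{\mathbb P}\big((d^{1/4}\Delta+d)\Delta/n\big)=o_{\mathbb P}(\Delta^2),\qquad\|E(J_5)'z\|=O_{\mathbb P}(\|z\|).$$
Now $\Sigma^{1/2}A(J_5)'z=(\mathbf I+E(J_5))'z$. Therefore $\sqrt\ell\,w'\mu=\Delta(1+o_{\mathbb P}(1))$ and $\|\Sigma^{1/2}w\|=o_{\mathbb P}(\Delta)$, and (C.1) yields $t_n\to\infty$.

This settles Case 1, because $\Delta\ge\|\theta\|^2/7$.

*Step 2: In Case 2, large coordinates receive large weights.* Fix $j$ with $x:=|\theta_j|\ge1$. We claim that
$$\mathbb P(\omega_j<e^x)\le C/x^2+o(1).\tag{C.3}$$
Write $E=E(J_1)$, $\mathcal G=\mathcal G(J_1)$, and $a_i=A(J_1)'e_i=\Sigma^{-1/2}(e_i+E'e_i)$. Put $c_0=1/(24\sqrt K)$.

We have $|\vartheta_j|\ge x/3$, and $\|a_j\|\le2\sqrt K$ with probability $1-o(1)$. Hence (C.2), applied to $J_1,J_2$, shows that
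$$\mathbb P(U_j<2c_0x)\le C/x^2+o(1).$$

Next we count the indices $i$ with $U_i\ge2c_0x$. Each falls into one of three groups.

- $\|a_i\|<1/(2\sqrt K)$. This forces $|E_{ii}|>1/2$, so on $\mathcal G$ the expected number of such $i$ is at most $Cd/n$.
- $\|a_i\|\ge1/(2\sqrt K)$ and $\sqrt\ell|a_i'\mu|\ge c_0x\|a_i\|$. There are at most $C\|(\mathbf I+E)\vartheta\|^2$ such $i$, which on $\mathcal G$ has expectation at most $C\sqrt d$.
- $a_i\neq0$ and $|a_i'(H(J_2)-\sqrt\ell\mu)|\ge c_0x\|a_i\|$. By the Berry–Esseen theorem given $J_1$, each $i$ has this property with probability at most $2e^{-cx^2}+Cn^{-1/2}$.

On $\mathcal G$ the expected count is thus at most $Cd(e^{-cx^2}+d^{-1/2})$. If $U_j\ge2c_0x$ and $\omega_j<e^x$, the count is at least $r_j>de^{-4x}$. By Markov's inequality this has probability at most $Ce^{4x-cx^2}+Ce^{8\kappa}d^{-1/2}+1/d$. This proves (C.3).

*Step 3.* Fix $M\ge1$ and let $\Gamma_M=\sum_{|\theta_j|\ge M}\theta_j^2e^{|\theta_j|}$. By (A.1), $\Gamma_M/\sqrt d\to\infty$. By (C.3), the terms with $\omega_j<e^{|\theta_j|}$ contribute at most $(C/M^2+o(1))\Gamma_M$ to this sum in expectation. Markov's inequality gives $\mathbb P(\Delta<\Gamma_M/14)\le C/M^2+o(1)$. Since $M$ is arbitrary, Step 1 applies. ∎

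## Appendix D: The maximum component

Condition (A.1) is assumed throughout this appendix. Replacing every $Y_i$ by $-Y_i$ leaves $A(I)$ unchanged and interchanges $\mathcal R_j^+$ and $\mathcal R_j^-$. It therefore suffices to treat $\mathcal R_j^+$.

### D.1 Gaussian approximation

**Lemma D.1.** *Let $|I|\ge n/7$ and let $a_1,a_2\in\mathbb R^d$ be nonrandom. On an enlarged probability space there is $G\sim\mathsf N_d(0,\mathbf I)$ such that, for $a\in\{a_1,a_2\}$,*
$$\big|T(I,a)-\sqrt{|I|}\,a'\mu-a'\Sigma^{1/2}G\big|\le\rho\|a\|,\qquad|V(I,a)-a'\Sigma a|\le\rho\|a\|^2,$$
*outside an event whose probability is negligible uniformly in $a_1,a_2$.*

*Proof.* By homogeneity take $\|a\|=1$. By (A.1), $\|\mu\|^2\le Cn^{-1/2}$, so $\mathbb E(a'Y_1)^4\le C$. Hence
$$\mathbb E|\chi_a(Y_1)-a'Y_1|\le C/n,\qquad\mathbb E|\chi_a(Y_1)-a'Y_1|^2\le Cn^{-2/3}.\tag{D.1}$$
Clipping thus changes the means of the normalized sums by $O(n^{-1/2})$ and their covariances by $O(n^{-1/3})$.

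Apply (Z) to the centred pair with $\tau=Cn^{-1/6}$ and $\delta=\rho/3$. The square roots of the clipped and unclipped $2\times2$ covariance matrices differ by $O(n^{-1/6})$ in norm. Passing from one Gaussian pair to the other therefore costs at most $\rho/3$, outside an event of negligible probability. This proves the first bound.

The summands $\chi_a(Y_i)^2$ are bounded by $n^{2/3}$, have bounded variance, and have mean $a'\Sigma a+O(n^{-1/3})$. Bernstein's inequality gives the second bound with failure probability at most $2\exp(-cn^{1/4})$. ∎

We compare $T_{jk}$ with infeasible counterparts. Put $a_j^0=\Sigma^{-1/2}e_j$ and
$$Z_{jk}=T(I_k,a_j^0)-\theta_j/\sqrt2,\qquad Z_j=(Z_{j1}+Z_{j2})/\sqrt2 .$$
Since $\sqrt{m/n}=2^{-1/2}+O(1/n)$, Lemma D.1 couples each $Z_{jk}$ with a standard normal variable up to $O(\rho)$. It also gives, uniformly over signs, $i\ne j$, and $x,y\le2\kappa$,
$$\mathbb P(\pm Z_j>x)\sim\overline\Phi(x),\qquad\mathbb P(\pm Z_j>x,\ \pm Z_i>y)\sim\overline\Phi(x)\overline\Phi(y).\tag{D.2}$$

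For given $j$ and $k$ we write $f=E(I_{3-k})'e_j$, so that $\Sigma^{1/2}a_{jk}=e_j+f$. The vector $f$ is determined by $I_{3-k}$, and $f_i$ denotes its $i$th entry.

### D.2 Rejections under the null

**Lemma D.2.** *If $\mu=0$, then uniformly in $j$ and $\eta\in[0,1]$,*
$$\mathbb P\big(\mathcal R_j^+\cap\{Z_j\le\kappa-\eta\}\big)\le2\overline\Phi(\kappa+\eta)+o(1/d).$$

*Proof.* *Badly estimated rows.* Fix $k$. By Lemma B.1,
$$\mathbb P(|f_j|>\rho)\le1/d+C/(n\rho^2)\le Cd^{-5/6}.$$
On $\mathcal R_j^+$ we have $a_{jk}\ne0$ and $T_{jk}\ge\kappa\sqrt{V_{jk}}/2$, because $\hat s_j^2\ge V_{jk}$. By Lemma D.1, this has conditional probability at most $d^{-1/4+o(1)}\le d^{-1/5}$ given $I_{3-k}$. Hence
$$\mathbb P\big(\mathcal R_j^+\cap\{|f_j|>\rho\}\big)\le Cd^{-31/30}=o(1/d).\tag{D.3}$$

*Separating the folds.* On $\mathcal R_j^+\cap\{Z_j\le\kappa-\eta\}$,
$$\frac12\sum_{k=1}^2\big(4T_{jk}-3Z_{jk}+Z_{j,3-k}\big)=2(T_{j1}+T_{j2})-\sqrt2Z_j\ge\sqrt2\,(2\kappa\hat s_j-\kappa+\eta).$$
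The right side is at least $\sqrt2(\kappa+\eta)\hat s_j$, since $(\kappa-\eta)(\hat s_j-1)\ge0$. So for some $k$,
$$4T_{jk}-3Z_{jk}+Z_{j,3-k}\ge\sqrt2\,(\kappa+\eta)\hat s_j .\tag{D.4}$$
The left side of (D.4) involves only one estimated matrix.

Fix $k$, condition on $I_{3-k}$, and suppose that $|f_j|\le\rho$. Put $\sigma^2=1+16\|f\|^2$, so that $\|a_{jk}\|\le C\sigma$. Apply Lemma D.1 to $a_{jk}$ and $a_j^0$. Outside an event of negligible conditional probability,
$$4T_{jk}-3Z_{jk}\le(e_j+4f)'G+C\rho\sigma,\qquad\hat s_j^2\ge1+16(V_{jk}-1)\ge(1-C\rho)\sigma^2 .$$
Also $\|e_j+4f\|^2=\sigma^2+8f_j\le(1+8\rho)\sigma^2$. Dividing (D.4) by $\sigma\ge1$, we find that it implies
$$g_++(Z_{j,3-k})_+\ge\sqrt2\,(\kappa+\eta)-C\kappa\rho ,$$
where $g$ is conditionally standard normal.

The resulting bound on the conditional probability does not involve $f$. We may therefore integrate it and use Lemma D.1 to replace $Z_{j,3-k}$ by an independent standard normal $g'$. For $y>0$,
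$$\mathbb P(g_++g'_+\ge\sqrt2y)\le\overline\Phi(y)+2\overline\Phi(\sqrt2y).$$
Thus (D.4) and $|f_j|\le\rho$ hold together with probability at most $\overline\Phi(\kappa+\eta)+o(1/d)$. Add (D.3) and sum over $k$. ∎

### D.3 Accuracy conditionally on an exceedance

For $M>0$, let $\mathcal A_j(M)$ be the event that $|Z_{j1}-Z_{j2}|\le\kappa/10$ and that, for $k=1,2$,
$$\big|T_{jk}-Z_{jk}-\theta_j/\sqrt2\big|\le M/\kappa,\qquad V_{jk}\le1+M/(8\kappa^2).\tag{D.5}$$

**Lemma D.3.** *Fix $M>0$.*

1. *For large $n$, $\mathcal A_j(M)\cap\{Z_j+\theta_j\ge\kappa+3M/\kappa\}\subseteq\mathcal R_j^+$.*
2. *Uniformly in $j$ and $x\le2\kappa$, and with $C$ not depending on $M$,*
$$\mathbb P\big(\{Z_j>x\}\setminus\mathcal A_j(M)\big)\le\Big[C\Big(\frac1M+\frac1{M^2}\Big)\frac{d\log d}n+o(1)\Big]\overline\Phi(x).$$

*Proof.* On the event in Part 1 we have $\kappa\hat s_j\le\kappa+M/\kappa$, while
$$\frac{T_{j1}+T_{j2}}{\sqrt2}\ge\kappa+\frac{(3-\sqrt2)M}\kappa,\qquad T_{jk}\ge\frac\kappa{\sqrt2}-\frac\kappa{20}-\frac M\kappa .$$
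This proves Part 1.

For Part 2, recall that the sum and difference of two independent standard normal variables are independent. Lemma D.1 therefore gives
$$\mathbb P(Z_j>x,\ |Z_{j1}-Z_{j2}|>\kappa/10)=o(\overline\Phi(x)).$$
By symmetry it remains to bound the probability of the event $\mathcal B$ that $Z_j>x$ and (D.5) fails for $k=1$. With $f=E(I_2)'e_j$, define
$$F=1\wedge\Big[\frac{f_j^2+(f'\theta)^2}{\rho^2}+16\Big(\frac1M+\frac1{M^2}\Big)\kappa^2\|f\|^2\Big].$$

*Step 1: Conditioning on $I_2$.* If $F<1$, then $|f_j|\le\rho$, $|f'\theta|\le\rho$, and $\|f\|^2\le M/(16\kappa^2)$. Apply Lemma D.1 to $a_{j1}$ and $a_j^0$, and discard the event $|G_j|>\log n$. Outside an event of negligible conditional probability,
$$Z_{j1}=G_j+O(\rho),\qquad V_{j1}\le1+\|f\|^2+C\rho,$$
$$T_{j1}-Z_{j1}-\theta_j/\sqrt2=\sum_{i\ne j}f_iG_i+O(\rho\log n).$$
Thus (D.5) can fail only if $|\sum_{i\ne j}f_iG_i|>M/(2\kappa)$. This event is independent of $G_j$ and has probability at most $4\kappa^2\|f\|^2/M^2\le F$. So, up to a negligible term,
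$$\mathbb P(\mathcal B\mid I_2)\le F\,\overline\Phi(\sqrt2x-Z_{j2}-C\rho).$$
If $F=1$, this bound follows directly from Lemma D.1.

Now apply (A.3) with $\lambda=x_+/\sqrt2$. Since $(1+\lambda)^{-1}e^{-\lambda^2}\le C\overline\Phi(x)$, we obtain, up to a negligible term,
$$\mathbb P(\mathcal B)\le C\,\overline\Phi(x)\,\mathbb E\big[Fe^{\lambda Z_{j2}-\lambda^2/2}\big].\tag{D.6}$$

*Step 2: Change of measure.* The variable $Z_{j2}$ has mean $O(n^{-1/2})$. Its variance is at most one, since clipping is $1$-Lipschitz. Its centred summands are bounded by $Cn^{-1/6}$. From $e^y\le1+y+y^2e^{|y|}/2$ and $\kappa^3n^{-1/6}\to0$, it follows that $\mathbb Ee^{\lambda Z_{j2}}\le Ce^{\lambda^2/2}$.

The expectation in (D.6) is thus at most $C\,\mathbb E_{\mathbb Q}F$. Here, under $\mathbb Q$, the observations in $I_2$ are i.i.d. with density
$$q(y)\propto\exp\big(\lambda\chi_{a_j^0}(y)/\sqrt m\big)$$
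relative to their original law. The exponent tends to zero uniformly in $y$, and its variance is at most $\lambda^2/m$. Hence $q\le2$ and $\mathbb E(q(Y_1)-1)^2\le C\kappa^2/n$.

By the Cauchy–Schwarz inequality and Assumption 2.1, the first two moments of $u'(Y_1-\mu)$ change by at most $C\kappa/\sqrt n$ for every unit vector $u$. The covariance matrix $\Sigma_{\mathbb Q}$ under $\mathbb Q$ therefore satisfies
$$\|\Sigma_{\mathbb Q}-\Sigma\|\le C\kappa/\sqrt n,\qquad\|\Sigma_{\mathbb Q}^{-1/2}-\Sigma^{-1/2}\|\le C\kappa/\sqrt n ,$$
the second bound by (B.2) and the resolvent identity. As $q\le2$, the tilted law satisfies Assumption 2.1 with constants depending only on $K$ and $L$.

*Step 3: Lemma B.1 under $\mathbb Q$.* Write
$$E(I_2)=\big(A(I_2)-\Sigma_{\mathbb Q}^{-1/2}\big)\Sigma^{1/2}+\big(\Sigma_{\mathbb Q}^{-1/2}-\Sigma^{-1/2}\big)\Sigma^{1/2}.$$
Lemma B.1 supplies an event $\mathcal G$ with $\mathbb Q(\mathcal G)\ge1-1/d$ such that, for all $v$,
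$$\mathbb E_{\mathbb Q}\big[(f'v)^2\mathbf 1_{\mathcal G}\big]\le\frac{C\kappa^2\|v\|^2}n,\qquad\mathbb E_{\mathbb Q}\big[\|f\|^2\mathbf 1_{\mathcal G}\big]\le\frac{C(d+\kappa^2)}n .$$
Consequently,
$$\mathbb E_{\mathbb Q}F\le\frac1d+\frac{C\kappa^2(1+\|\theta\|^2)}{n^{5/6}}+C\Big(\frac1M+\frac1{M^2}\Big)\frac{\kappa^2d}n .$$
The middle term tends to zero by (A.1). Substituting into (D.6) proves Part 2. ∎

## Appendix E: Proof of Theorem 3.1

### E.1 Bounds on the size

Let $\mu=0$. By (C.1), the projection component rejects with probability tending to $\alpha_0$. By (D.2) and Lemma D.2 with $\eta=0$, we have $\mathbb P(\mathcal R_j^\pm)\le3\overline\Phi(\kappa)+o(1/d)$. Summing over the $2d$ events gives $3\gamma+o(1)$, which proves the bounds.

### E.2 Exact size

Let $\mu=0$ and $d\log d=o(n)$.

*Reduction to the $Z_j$.* Fix $M,\varepsilon>0$. On $\mathcal A_j(\varepsilon)$, the event $\mathcal R_j^+$ implies $Z_j\ge\kappa-3\varepsilon/\kappa$ and is implied by $Z_j\ge\kappa+3\varepsilon/\kappa$. The symmetric difference of $\mathcal R_j^+$ and $\{Z_j>\kappa\}$ is therefore covered by the three events
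$$\mathcal R_j^+\cap\{Z_j\le\kappa-M/\kappa\},\qquad\{Z_j>\kappa-M/\kappa\}\setminus\mathcal A_j(\varepsilon),\qquad\{|Z_j-\kappa|\le3\varepsilon/\kappa\}.$$
By Lemma D.2, Lemma D.3 and (D.2), respectively, their total probability is at most
$$\frac{\gamma}{2d}\big(2e^{-M}+e^{3\varepsilon}-e^{-3\varepsilon}+o(1)\big).$$
Sum over coordinates and signs, let $n\to\infty$, and then let $M\to\infty$ and $\varepsilon\to0$. This shows that the maximum component agrees with $\mathbf 1\{\max_j|Z_j|>\kappa\}$ with probability tending to one.

By (D.1), result (R) applies to $(Z_j)_{j\le d}$ with $b=Cn^{1/3}$ and $\delta=Cn^{-1/3}$, and the means are $O(n^{-1/2})$. Hence $\mathbb P(\max_j|Z_j|\le\kappa)\to e^{-\gamma}$.

*Asymptotic independence.* Rescale $w$ so that $u=\Sigma^{1/2}w$ is a unit vector. By (C.1) and (D.1), $t_n=T(J_6,w)+o_{\mathbb P}(1)$. The set $B=\{j:|u_j|>\kappa^{-5}\}$ is $\mathcal F$-measurable and has at most $\kappa^{10}$ elements. Write
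$$Z_j=\sqrt{5/6}\;T(J_1\cup\dots\cup J_5,a_j^0)+\sqrt{1/6}\;T(J_6,a_j^0).$$
Lemma D.1 and union bounds show that, with probability tending to one,
$$\max_j|T(J_1\cup\dots\cup J_5,a_j^0)|\le\kappa+1,\qquad\max_{j\in B}|T(J_6,a_j^0)|\le\kappa/10 .$$
As $\sqrt{5/6}+\sqrt{1/6}/10<1$, it follows that $\mathbb P(\max_{j\in B}|Z_j|>\kappa)\to0$.

Given $\mathcal F$, consider the vector with entries $T(J_6,a_j^0)$, $j\notin B$, and $T(J_6,w)$. Its mean is $O(n^{-1/2})$ in each entry. It satisfies the conditions of (R) with $b=Cn^{1/3}$ and $\delta=\kappa^{-5}+Cn^{-1/3}$, and $\delta\log^2d\to0$. Thus, for every $z$,
$$\mathbb P\Big(\max_{j\notin B}|Z_j|\le\kappa,\ T(J_6,w)\le z\,\Big|\,\mathcal F\Big)=\Phi(z)\,\mathbb P\Big(\max_{j\notin B}|Z_j|\le\kappa\,\Big|\,\mathcal F\Big)+o(1),$$
with a nonrandom error bound. Taking expectations yields $\mathbb P(\psi_n=0)\to(1-\alpha_0)e^{-\gamma}$.

### E.3 Dominance

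Let $D_*(\theta)+D_\infty(\theta)\to\infty$. It suffices to find, within every subsequence, a further subsequence along which the power tends to one.

If $\|\theta\|^2/\sqrt d\to\infty$, Lemma C.1 applies. So we may assume (A.1). If $D_\infty(\theta)$ is bounded, then $\|\theta\|_\infty\le\mathfrak c+O(1)\le2\kappa$ and $D_*(\theta)\to\infty$, so Lemma C.1 applies again. It remains to treat the case where (A.1) holds and $D_\infty(\theta)\to\infty$.

Fix $M\ge1$ and put $x_j=\kappa+3M/\kappa-|\theta_j|$. Let $\epsilon_j\in\{-1,1\}$ satisfy $\epsilon_j\theta_j=|\theta_j|$. For a set $J$ of coordinates, define
$$\mathcal N=\sum_{j\in J}\mathbf 1\{\epsilon_jZ_j>x_j\},\qquad\Lambda=\sum_{j\in J}\overline\Phi(x_j).$$
Along a further subsequence, which does not depend on $M$, one of the following holds.

- $\|\theta\|_\infty-\kappa\to\infty$. Let $J$ consist of one largest coordinate. Then $\Lambda\to1$, and $\mathbb P(\mathcal N=1)\to1$ by (D.2).
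- $\|\theta\|_\infty-\kappa$ is bounded above. Let $J=\{1,\dots,d\}$. The denominators in $D_\infty(\theta)$ are bounded away from zero, and $x_j=\mathfrak c-|\theta_j|+O(1/\kappa)$. So (A.2) gives $\Lambda\to\infty$. By (D.2), $\mathbb E\mathcal N\sim\Lambda$ and $\mathbb E\mathcal N^2\le(1+o(1))(\Lambda+\Lambda^2)$.

In both cases $\mathcal N/\Lambda\to1$ in probability.

Let $\mathcal N'$ count those $j\in J$ for which $\epsilon_jZ_j>x_j$ and $\mathcal A_j(M)$ fails. Part 2 of Lemma D.3 and $d\log d=O(n)$ give $\mathbb E\mathcal N'\le(C/M+o(1))\Lambda$. By Part 1 of that lemma, $\psi_n$ rejects whenever $\mathcal N>\mathcal N'$. Hence
$$\mathbb P(\psi_n=0)\le\mathbb P(\mathcal N\le\Lambda/2)+\mathbb P(\mathcal N'>\Lambda/2)\le C/M+o(1).$$
Since $M$ is arbitrary, $\mathbb E\psi_n\to1$.

The last assertion of the theorem follows from $x^2\vee|x|^p\le C_px^2e^{|x|}$. ∎

## Appendix F: Proof of Theorem 4.1

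We work along a subsequence on which $d\log d/n\to\infty$. At all other $n$ we use the alternative $\Sigma=\mathbf I$, $\theta=de_1$. Choose $\varepsilon=\varepsilon_n>0$ such that
$$\varepsilon\to0,\qquad\varepsilon\log d\to\infty,\qquad\varepsilon n/d\to0 .\tag{F.1}$$
One choice is $\varepsilon=\min(d\log d/n,\log d)^{1/2}/\log d$. Put $q=\lfloor d/2\rfloor$, $r=d-q$, and
$$t=\tfrac34\mathfrak c,\qquad k=1/\overline\Phi\big(\mathfrak c-t(1-\varepsilon/4)\big)=d^{1/16+o(1)},\qquad\nu=k/r .$$
By (A.2), the normal hazard rate is at least $\mathfrak c/4$ to the right of $\mathfrak c-t$. Therefore
$$k\,\overline\Phi\big(\mathfrak c-t(1-\varepsilon/6)\big)\ge e^{\mathfrak c^2\varepsilon/64}\to\infty,\qquad\beta:=k\,\overline\Phi\big(\mathfrak c-t(1-\varepsilon/3)\big)\le e^{-\mathfrak c^2\varepsilon/64}\to0 .\tag{F.2}$$

*Step 1: The prior.* For an $r\times q$ matrix $B$ and $v\in\mathbb R^r$, let $P_{B,v}$ be the law of $n$ independent copies of $Y=(Y^{(1)},Y^{(2)})$, where
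$$Y^{(2)}\sim\mathsf N_q(0,\mathbf I),\qquad Y^{(1)}\mid Y^{(2)}\sim\mathsf N_r\big(v/\sqrt n-BY^{(2)},\mathbf I\big).$$
Then
$$\sqrt n\,\mu=\begin{pmatrix}v\\0\end{pmatrix},\qquad\Sigma^{-1}=\begin{pmatrix}\mathbf I&B\\B'&\mathbf I+B'B\end{pmatrix}.$$
Draw the entries of $B$ independently from $\mathsf N(0,\varepsilon/q)$. Independently, let each $v_j$ equal $t$ with probability $\nu$ and $0$ otherwise. Let $S$ be the support of $v$. With prior probability tending to one,
$$\|B\|\le4\sqrt\varepsilon,\qquad|S|\ge k/2,\qquad\|B'v\|^2\le\tfrac43\varepsilon\|v\|^2 .\tag{F.3}$$
The first statement is the standard bound on the norm of a Gaussian matrix. The second follows from Chebyshev's inequality. The third holds because, given $v\ne0$, the ratio $\|B'v\|^2/\|v\|^2$ is distributed as $\varepsilon\chi_q^2/q$. Under (F.3), $\|\Sigma-\mathbf I\|\to0$.

*Step 2: Under (F.3), $D_\infty(\theta)\to\infty$.* A singular value decomposition of $B$ splits $\Sigma^{-1}$ into $2\times2$ blocks, one for each singular value $b$, and possibly a block equal to $1$. Since
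$$\begin{pmatrix}1&b\\b&1+b^2\end{pmatrix}^{1/2}=\frac1{\sqrt{4+b^2}}\begin{pmatrix}2&b\\b&2+b^2\end{pmatrix},$$
the first $r$ coordinates of $\theta$ equal $(\mathbf I+BB'/4)^{-1/2}v$. Using $(1+x/4)^{-1/2}\ge1-x/8$, we get
$$\frac1{|S|}\sum_{j\in S}\theta_j=t\,\frac{v'(\mathbf I+BB'/4)^{-1/2}v}{\|v\|^2}\ge t(1-\varepsilon/6).$$
The function $x\mapsto1/\Phi(\mathfrak c-x)-1$ is increasing, and it is convex because $\Phi$ is log-concave. Jensen's inequality and (F.2) give
$$D_\infty(\theta)\ge|S|\,\overline\Phi\big(\mathfrak c-t(1-\varepsilon/6)\big)\to\infty .$$

*Step 3: Reduction to a sparse mixture.* Let $\bar P_1$ be the average of $P_{B,v}$ over the prior, and let $\bar P_0$ be the average of $P_{B,0}$. Let $\Xi$ be the $n\times q$ matrix with rows $Y_i^{(2)\prime}$. It has the same law under $\bar P_0$ and $\bar P_1$. Put
$$\iota=n^{-1/2}(1,\dots,1)'\in\mathbb R^n,\qquad\Gamma=\mathbf I+(\varepsilon/q)\,\Xi\Xi',\qquad\varrho^2=\iota'\Gamma^{-1}\iota .$$
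Given $\Xi$ and $v$, and with $B$ integrated out, the vectors $y_j=(Y^{(1)}_{ij})_{i\le n}$, $j\le r$, are independent $\mathsf N_n(v_j\iota,\Gamma)$. The statistics $\iota'\Gamma^{-1}y_j/\varrho\sim\mathsf N(\varrho v_j,1)$ are then sufficient for $v$.

Hence the total variation distance between $\bar P_0$ and $\bar P_1$ equals $\mathbb E\,\tau(\varrho t)$. Here $\tau(u)$ is the total variation distance between
$$\mathsf N(0,1)^{\otimes r}\qquad\text{and}\qquad\big[(1-\nu)\mathsf N(0,1)+\nu\mathsf N(u,1)\big]^{\otimes r}.$$
The function $\tau$ is nondecreasing on $[0,\infty)$, since a smaller $u$ can be obtained by shrinking the data and adding independent Gaussian noise.

From $(1+x)^{-1}\le1-x+x^2$ for $x\geq0$,
$$\varrho^2\le1-(\varepsilon/q)\|\Xi'\iota\|^2+(\varepsilon/q)^2\|\Xi\Xi'\iota\|^2 .$$
We have $\|\Xi'\iota\|^2\sim\chi_q^2$ and $\mathbb E\|\Xi\Xi'\iota\|^2=q(q+n+1)$. By (F.1), $\varrho^2\le1-\varepsilon+o_{\mathbb P}(\varepsilon)$. Thus $\varrho\le1-\varepsilon/3$ with probability tending to one, and the distance is at most $\tau(u)+o(1)$ for $u=t(1-\varepsilon/3)$.

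*Step 4: $\tau(u)\to0$.* Let $g\sim\mathsf N(0,1)$ and $\mathcal L=e^{ug-u^2/2}$. Use $(\sqrt{1+y}-1)^2\le\min(y^2,|y|)$ and split according to whether $g\le\mathfrak c$. As $\mathcal L\ge1$ for $g>\mathfrak c$, the squared Hellinger distance for one coordinate satisfies
$$\mathbb E\Big(\sqrt{1+\nu(\mathcal L-1)}-1\Big)^2\le\nu^2\big[1+e^{u^2}\overline\Phi(2u-\mathfrak c)\big]+\nu\,\overline\Phi(\mathfrak c-u).$$
Since $u/\mathfrak c\to3/4$, Mills' ratio gives
$$e^{u^2}\overline\Phi(2u-\mathfrak c)\le\frac C{\mathfrak c}e^{\mathfrak c^2/2-(\mathfrak c-u)^2}\le C\,\frac{\overline\Phi(\mathfrak c-u)^2}{\overline\Phi(\mathfrak c)}\le Cd\,\overline\Phi(\mathfrak c-u)^2 .$$
The squared Hellinger distance between the products is at most $r$ times that for one coordinate. It is therefore at most $k^2/r+C\beta^2+\beta$, which tends to zero by (F.2). Hence $\tau(u)\to0$.

*Step 5: Conclusion.* Applying the size assumption to a sequence of near-maximizers gives
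$$\sup_{\|B\|\le4\sqrt\varepsilon}\int\varphi_n\,dP_{B,0}\le\alpha+o(1).$$
By (F.3), $\int\varphi_n\,d\bar P_0\le\alpha+o(1)$. By Steps 3 and 4, the same bound holds under $\bar P_1$. As (F.3) has prior probability tending to one, there are pairs $(B,v)$ satisfying (F.3) for which $\int\varphi_n\,dP_{B,v}\le\alpha+o(1)$. By Steps 1 and 2, these are the required alternatives. ∎
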